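# Exploiting a Satisficing Agent: Sharp Bounds Against Adaptive Opponents in Finite Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Stimpson and Goodrich (2003) proved that a satisficing agent with a high initial aspiration and a small aspiration step $\eta$ probably learns the Nash equilibrium of a social dilemma, provided that all other agents always defect. We extend this guarantee to adaptive opponents and make it sharp, for the same algorithm and still with a high initial aspiration. In the dilemma with $M\ge2$ resource units, if the opponents contribute in at most $G$ rounds, the worst-case failure probability is $\min\{1,(G+1)e^{-I_M/\eta}\}$ up to absolute constant factors, with $I_M$ explicit. In any finite game, pushing the aspiration down to a level $x$ above the smallest reward requires, with high probability, $\exp((W(x)-o(1))/\eta)$ rounds, with $W$ explicit. Informed opponents attain this exponent unless the agent has an action with constant reward above $x$. With the same exception, for decreasing steps $\kappa/\ln(t+t_0)$ and large $t_0$, the value $\kappa=W(x)$ separates probable permanent protection of the level $x$ from its certain loss.

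## 1. Introduction

An agent that learns by lowering its aspirations can reach compromises that a best-response learner misses. The same habit is a risk, because an opponent who drives the aspiration low enough can make the agent accept a bad outcome forever.

The main theorem of (Stimpson & Goodrich, 2003), their Theorem 6.1, bounds this risk in one game against one behavior. The game is the multi-agent social dilemma (MASD), and the other agents always defect. The authors also argue informally that a single clever opponent is unlikely to do better, although a coalition might.

In this paper, we determine how hard it is to exploit their algorithm. We assume throughout that the initial aspiration is at least a level $h$ defined in Section 3. In the MASD this is exactly their assumption. We prove three things.

1. **The price of exploitation.** In the MASD with $M\ge2$, we find the worst-case failure probability against opponents who contribute in at most $G$ rounds, up to absolute constants and for every learning rate (Theorem 5.1). Already at $G=0$, the exponent is strictly better than the earlier one, and asymptotically twice as large as $M\to\infty$. A single opponent attains the bound.
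2. **The time to exploitation.** In every finite game, we give an exponent for how long the agent protects a given aspiration level against arbitrary opponents. It is exact unless an action with constant reward lies above that level (Theorem 6.1). In a class of games that includes the MASD, this gives the worst-case average reward over exponential horizons (Theorem 6.2).
3. **Permanent protection.** We find how fast the steps must decrease for the guarantee to hold over an infinite horizon. The threshold is sharp under the same condition on constant rewards (Theorem 6.3).

## 2. Related Literature

Most theory on aspiration learning concerns self-play. (Karandikar et al., 1998) and (Cho & Matsui, 2005) treat $2\times2$ games, (Chasparis et al., 2013) treat coordination games with many players, and (Arieli & Babichenko, 2011) obtain approximate efficiency in generic two-player games. For the algorithm studied here, the best guarantee against hostile agents that we know of remains that of (Stimpson & Goodrich, 2003).

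Other algorithms are built for security and have stronger guarantees than satisficing does. M-Qubed, which observes the other agents' actions, earns at least its maximin value in the limit (Crandall & Goodrich, 2011). The opposite question, of what an informed opponent can do to a given learner, has been studied for no-regret algorithms (Deng et al., 2019). We ask it of the satisficing algorithm.

Our methods borrow from applied probability. Bounding a ruin probability by the integral of a local Lundberg coefficient is the idea of (Asmussen & Nielsen, 1995). Optimizing a one-dimensional control level by level appears in (Pestien & Sudderth, 1985), and rare escapes under constant-step learning are studied in (Cho et al., 2002). Our criterion for decreasing steps has the form of the annealing criterion in (Hajek, 1988). None of these results is used as a black box. Our process is adversarially controlled and discontinuous, and can move a fixed distance between two random draws however small the step, so we prove the estimates directly.

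## 3. The Social Dilemma and Other Finite Games

In the MASD, each of $N$ agents contributes $u_i\in\{0,\dots,M\}$. Let $u_{-i}$ be the total contribution of the others, and let $1/N<k<1$. Agent $i$ receives

$$R_i=-c\left(u_i-\frac{u_{-i}}{kN-1}\right),\qquad c=\frac{kN-1}{NM(1-k)}>0. \tag{1}$$

To *defect* is to contribute $0$. Universal defection is the single play Nash equilibrium.

More generally, one agent's view of a finite game is a matrix $r(a,b)$. Here $a$ is one of the agent's $K\ge2$ actions and $b$ is the joint action of its opponents. Let $r_-$ be the smallest entry, and put

$$m(a)=\min_b r(a,b),\qquad v=\max_a m(a),\qquad h=\min_b\max_a\frac{r(a,b)+m(a)}2 .$$

Call $a$ *riskless* if $r(a,b)$ does not depend on $b$. Two properties follow from the definitions.

1. **Position of $h$.** We have $v\le h\le\min_b\max_a r(a,b)$.
2. **The MASD.** Here $v=h=0$ and $r_-=-cM$, and no action is riskless. This remains true if all opponents but one are required to defect.

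## 4. The Satisficing Algorithm

### 4.1 The Agent and Its Opponents

Figure 1 gives the algorithm. Stimpson and Goodrich use the constant step $\eta_t=\eta=1-\lambda$, where $\lambda$ is their learning rate. Steps are constant unless we say otherwise.

> Start with aspiration $\alpha_0\ge h$ and a uniformly drawn action $a_0$. In round $t=0,1,\dots$:
> 1. Receive $r_t=r(a_t,b_t)$.
> 2. If $r_t\ge\alpha_t$, the agent is *satisfied* and $a_{t+1}=a_t$. Otherwise draw $a_{t+1}$ uniformly from all $K$ actions.
> 3. Set $\alpha_{t+1}=\alpha_t+\eta_t(r_t-\alpha_t)$, where $\eta_t\in(0,1)$.

*Figure 1. The satisficing algorithm with a deterministic sequence of steps.*

The opponents know the game, the parameters and the past, and they may randomize and coordinate. They do not see a new draw before it is played. Put $\bar\alpha=\max\{\alpha_0,\max r\}$ and $D=\bar\alpha-r_-$. Then $\alpha_t\in[r_-,\bar\alpha]$, and one round moves the aspiration by at most $\eta_tD$.

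### 4.2 Trials

A *trial* starts with a draw and ends with the first round in which the agent is dissatisfied. It may last forever. We use two facts repeatedly.

- Given the past, the action of a new trial is uniform and independent of the opponents' first move in that trial.
- The aspiration falls only in the last round of a trial.

Define

$$\tau_x=\min\{t:\alpha_t\le x\},\qquad \sigma_{ab}=\min\{t:(a_t,b_t)=(a,b),\ \alpha_t\le r(a,b)\}.$$

If $\tau_x$ is finite, a trial starts at $\tau_x$. From time $\sigma_{ab}$ on, the opponents can hold the agent at $(a,b)$ forever by repeating $b$. Clearly $\sigma_{ab}\ge\tau_{r(a,b)}$.

For nonincreasing steps, summation by parts links aspirations to rewards:

$$\Big|\sum_{t<T}(r_t-\alpha_t)\Big|=\Big|\sum_{t<T}\frac{\alpha_{t+1}-\alpha_t}{\eta_t}\Big|\le\frac D{\eta_{T-1}}. \tag{2}$$

## 5. Satisficing Against Agents That Rarely Contribute

This section concerns the MASD with $M\ge2$. Call $z_t=-\alpha_t/c$ the *tolerance* and $\ell_t=-r_t/c$ the *loss*. Then $z_0\le0$ and $z_{t+1}=z_t+\eta(\ell_t-z_t)$, and the agent is satisfied when $\ell_t\le z_t$. By (1), the loss is at most the agent's contribution, with equality when the others defect.

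If the opponents eventually defect forever, the agent almost surely settles on a satisfying action $u^*$. Indeed, once satisfied against defectors it stays satisfied. If it were never satisfied, its positive draws would make $z$ nonnegative, and the next draw of $0$ would satisfy it. We say that the agent *fails* if $u^*\ne0$. Failure requires $z_t\ge1$ for some $t$. (For $M=1$ this cannot happen.)

### 5.1 Intuition Behind the Argument

To fail, the agent must carry its tolerance from $0$ to $1$ without drawing the action $0$. The earlier proof assumes the fastest possible crossing. A sharp bound must weigh the speed of a crossing against the probability of the draws that produce it.

Contributions by the opponents lower the tolerance, so they cannot help a crossing in progress. They can, however, make the tolerance negative after the agent has settled on $0$, which forces a new attempt. One contribution thus buys one more attempt.

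### 5.2 Theorem

For $z\in[0,1]$, let $\vartheta(z)>0$ solve

$$\sum_{u=1}^M e^{\vartheta(z)(u-z)}=M+1,\qquad\text{and put}\qquad I_M=\int_0^1\vartheta(z)\,dz,\quad \beta=\frac2{M-1}. \tag{3}$$

The function $\vartheta$ is increasing. Applying $e^s\ge1+s$ to (3) at $z=1$ gives $M\vartheta(1)\le\beta$.

An *excursion* is a maximal run of rounds with $z_t\ge0$. It begins at time $0$ or just after a dissatisfied round. Hence it begins with a new trial and with $z\in[0,\eta M]$.

**Lemma 5.1** *Condition on the history up to the start of an excursion.*

*(a) Against any opponents, the excursion reaches $z\ge1$ with probability at most $e^{\beta-I_M/\eta}$.*

*(b) If the opponents defect until the agent is first satisfied, then its action at that time is nonzero with probability at least $\frac12e^{-\beta-I_M/\eta}$.*

**Proof.** Extend $\vartheta$ continuously by constants outside $[0,1]$, and let $V(z)=\int_0^z\vartheta$. This function is increasing and convex. For $z\in[0,1)$ and $1\le u\le M$, the increment $d=\eta(u-z)$ lies in $(0,\eta M]$. Therefore

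$$V(z+d-\eta M)-V(z-\eta M)\le d\,\vartheta(z)\le V(z+d)-V(z). \tag{4}$$

(a) At successive trial starts, record $Z=\exp(V(z-\eta M)/\eta)$. Set $Z=0$ once the excursion has ended or if there is no further trial, and stop when $z\ge1$.

Consider a trial that starts at $z\in[0,1)$. If the draw is $0$, all losses are nonpositive. The agent then stays satisfied while the excursion lasts, so the next value of $Z$ is $0$. If the draw is $u\ge1$, satisfied rounds do not raise the tolerance, so the trial can only end with tolerance at most $z+\eta(u-z)$. By (4), $Z$ is multiplied by at most $e^{\vartheta(z)(u-z)}$.

By (3), $Z$ is a nonnegative supermartingale. It starts at most at $1$. The tolerance can first reach $1$ only at a trial start, and there $Z\ge e^{V(1-\eta M)/\eta}\ge e^{I_M/\eta-\beta}$. The maximal inequality gives (a).

(b) Now record $Z=\exp(V(z)/\eta)$, set it to $0$ after the action $0$ is played, and stop when $z\ge1$. A draw $u\ge1$ at $z\in[0,1)$ leaves the agent dissatisfied and moves the tolerance to exactly $z+\eta(u-z)$. By (3) and (4), $Z$ is a submartingale. It starts at least at $1$, is bounded by $e^{V(1+\eta M)/\eta}\le e^{I_M/\eta+\beta}$, and is almost surely stopped or set to $0$.

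Hence, with probability at least $e^{-\beta-I_M/\eta}$, the tolerance reaches $1$ before the agent is satisfied. From then until the agent is satisfied, both $0$ and $1$ are satisfying actions, and they are equally likely at each draw. The first satisfying draw is therefore $0$ with probability at most $1/2$. ∎

**Theorem 5.1** *Consider any MASD with $M\ge2$, any $\eta\in(0,1)$, any $\alpha_0\ge0$ and any integer $G\ge0$. Let $\Phi$ be the supremum of the failure probability over opponents who contribute in at most $G$ rounds. With $\Lambda=(G+1)e^{-I_M/\eta}$,*

$$1-\exp\!\left(-\tfrac12e^{-\beta}\Lambda\right)\le\Phi\le e^{\beta}\Lambda. \tag{5}$$

*In particular, $\frac1{16}\min\{1,\Lambda\}\le\Phi\le8\min\{1,\Lambda\}$. The lower bound is achieved by one opponent who contributes at most $G$ units in total, while the rest defect.*

**Proof.** An excursion can end only through a negative loss, which requires a contribution by an opponent. So there are at most $G+1$ excursions, and Lemma 5.1(a) gives the upper bound.

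For the lower bound, the active opponent defects until the agent is satisfied. If the agent's action is then nonzero, the opponent defects forever and the agent fails. If the action is $0$, the tolerance decays geometrically. If budget remains, the opponent waits until $z<\eta/(kN-1)$ and contributes one unit, which makes $z$ negative. It then defects again, and almost surely a new excursion begins.

This allows $G+1$ attempts. By Lemma 5.1(b), the agent survives all of them with probability at most $(1-\frac12e^{-\beta-I_M/\eta})^{G+1}$, which proves (5). The absolute constants follow from $\beta\le2$ and the concavity of $1-e^{-s}$. ∎

### 5.3 Comparison with the Earlier Bound

The bound of (Stimpson & Goodrich, 2003) covers $G=0$. As $\eta\to0$ it reads $\Phi\le e^{-(J_M+o(1))/\eta}$, where

$$J_M=\ln\frac{M+1}M\,\ln\frac M{M-1}.$$

Equation (3) gives $\vartheta(z)>\ln(1+1/M)/(M-z)$, and integration gives $I_M>J_M$ for every $M\ge2$. Applying $e^s-1\le se^s$ to (3) at $z=0$, and using $M\vartheta\le\beta$, we also get

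$$\frac{2e^{-\beta}}{M(M+1)}\le I_M\le\frac2{M(M-1)}.$$

Thus $I_M/J_M\to2$ as $M\to\infty$.

Without a budget, the strategy in the proof succeeds with probability one. So the informal claim about a single clever opponent does not hold over an infinite horizon. For example, take $M=10$ and $\lambda=0.99$, the values in the earlier paper's illustration. By (5), a total of 70 contributed units makes the agent fail with probability above $0.95$.

## 6. Satisficing Against Arbitrary Agents

We now allow any finite game and any opponents. Constants may depend on the game, on $\alpha_0$ and on the target level.

### 6.1 Intuition Behind the Argument

Suppose that a trial starts at aspiration $y$ with the pair $(a,b)$. If $r(a,b)<y$, it ends at once. Otherwise the opponents know that $a$ will be repeated, and they can answer with the reward $m(a)$. This ends the trial if $m(a)<y$. If $m(a)>y$, they must first lift the aspiration past $m(a)$, which takes many small steps. In units of $\eta$, the largest drop they can obtain from the trial is thus about

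$$X_{ab}(y)=\begin{cases}y-r(a,b),& y>r(a,b),\\ 2y-r(a,b)-m(a),& m(a)\le y\le r(a,b),\\ -\infty,& y<m(a).\end{cases}$$

The opponents control a random walk with these steps by choosing $b$. We attach a rate $\theta(y)$ to each level. It is positive where descent is unlikely and negative where descent is typical. The time needed to descend is governed by the interval over which $\theta$ has the largest integral.

### 6.2 The Exponent

Let $g_q(s)=\int_0^se^{q\xi}\,d\xi$. In particular, $g_q(-\infty)$ is $-1/q$ for $q>0$ and $-\infty$ for $q\le0$. As a map into $[-\infty,\infty)$, $g$ is jointly continuous and nondecreasing in each argument. Define

$$H(y,q)=\max_b\frac1K\sum_a g_q(X_{ab}(y)).$$

The sign of $X_{ab}(y)$ is that of $y-\frac12(r(a,b)+m(a))$. Hence for $y<h$ every column of $X$ has a negative term. For $y>h$ some column is entirely positive, so $H(y,q)>0$ for all $q$. A column containing $r_-$ gives

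$$H(y,q)\ge\frac1q\left(\frac{e^{q(y-r_-)}}K-1\right)\qquad(y>r_-,\ q>0). \tag{6}$$

**Lemma 6.1** *For $y\in(r_-,h)$ there is a unique real $\theta(y)$ such that $H(y,q)$ has the sign of $q-\theta(y)$. The function $\theta$ is lower semicontinuous, locally bounded, and continuous except possibly at entries of $r$. It satisfies $\theta(y)\le\ln K/(y-r_-)$, and $\theta(y)>0$ for $y<v$.*

**Proof.** The function $H(y,\cdot)$ is continuous and nondecreasing. Since every column has a negative term, it is strictly increasing where finite and tends to $-\infty$ as $q\to-\infty$. Together with (6), this gives the unique zero and its upper bound.

Each $X_{ab}$ is upper semicontinuous, and continuous away from the entries of $r$. The same therefore holds for $H$. So the set $\{q<\theta(y)\}=\{H<0\}$ is open, and away from the entries so is $\{q>\theta(y)\}$. This gives the continuity claims and a local lower bound. For $y<v$, a maximin action makes $H(y,0)=-\infty$. ∎

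For $x>r_-$, define

$$W(x)=\sup_{x\le y_1\le y_2<h}\int_{y_1}^{y_2}\theta(y)\,dy, \tag{7}$$

with $W(x)=0$ for $x\ge h$. The function $W$ is finite and nonincreasing, and it is positive for $x<v$.

In the MASD, universal defection by the opponents maximizes every $X_{ab}$. For noninteger $z\in(0,M)$ it follows that $c\,\theta(-cz)$ is the positive root $\vartheta$ of $\sum_{z<u\le M}e^{\vartheta(u-z)}=M+1$. In particular $W(-c)=I_M$, and $W$ is the same for one active opponent as for a coalition.

Levels above $v$ can also be protected. In matching pennies with rewards $0$ and $1$, we have $v=0$, $h=1/2$ and $H(y,0)=(3y-1)/2$. So $W(x)>0$ exactly when $x<1/3$.

### 6.3 Theorem

We first bound what any opponents can do.

**Lemma 6.2** *Let $x>r_-$ and $0<w<W(x)$. There is $\eta^*>0$ such that, for all nonincreasing steps with $\eta_0\le\eta^*$, all opponents and all integers $T\geq1$,*

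$$P[\tau_x\le T]\le\sum_{t<T}e^{-w/\eta_t}.$$

**Proof.** *Step 1: a continuous rate below $\theta$.* Choose $[y_1,y_2]\subset(x,h)$ on which $\theta$ has integral greater than $w$. A bounded lower semicontinuous function is an increasing limit of continuous functions. So there is a continuous $p<\theta$ on $[y_1,y_2]$ whose integral exceeds $w$.

Put $U(y)=\int_y^{y_2}p$, and let $y_0>y_1$ be the largest point with $U(y_0)=w$. Then $p(y_0)\ge0$. By lower semicontinuity, $\theta>p(y_0)$ on some interval $[y_0-2\delta,y_0]\subset[y_1,y_2]$. Redefine $p$ to be $0$ on $(-\infty,y_0-\delta]$ and linear on $[y_0-\delta,y_0]$, update $U$ accordingly, and reset $y_1=y_0-2\delta$.

Now $H(y,p(y))<0$ on $[y_1,y_2]$. Moreover, $U$ equals its maximum $\bar U\ge w$ on all of $(-\infty,y_1+\delta]$.

*Step 2: one trial.* Let $Y_{ab}(y)$ equal $y-r(a,b)$ for $y>r(a,b)$, and $2y-r(a,b)-m(a)$ otherwise. The functions

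$$X^L_{ab}(y)=Y_{ab}(y)-L\,(m(a)-y)^++1/L$$

are finite and upper semicontinuous, and they decrease to $X_{ab}$ as $L\to\infty$. The sets where $\max_b\sum_ag_{p(y)}(X^L_{ab}(y))<0$ are therefore relatively open, increasing in $L$, and cover $[y_1,y_2]$. By compactness we can fix $L$ and $\mu>0$ with

$$\frac1K\sum_ag_{p(y)}(X^L_{ab}(y))\le-\mu\qquad\text{for all $b$ and all }y\in[y_1,y_2]. \tag{8}$$

Let $C$ bound all $|X^L_{ab}|$ on this interval.

Consider a trial that starts with aspiration $y\in[y_1,y_2]$, pair $(a,b)$ and step $\eta$, and ends with aspiration $y'$. We claim that, for small $\eta$,

$$y'\ge y-\eta X^L_{ab}(y). \tag{9}$$

This is immediate if $r(a,b)<y$. Otherwise the aspiration before the last round is at least $y+\eta(r(a,b)-y)$. That round has reward at least $m(a)$ and step at most $\eta$. Hence $y'\ge m(a)$, and

$$y'\ge(1-\eta)\big(y+\eta(r(a,b)-y)\big)+\eta\, m(a)\ge y-\eta\big(Y_{ab}(y)+\eta D\big).$$

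If $m(a)-y\le1/(2L^2)$, the displayed bound gives (9) once $\eta D\le1/(2L)$. If not, $y'\ge m(a)$ gives (9) once $\eta C\le1/(2L^2)$.

*Step 3: a potential.* Define

$$F_\eta(y)=\int_{\min\{y,y_2\}}^{y_2}e^{(U(s)-\bar U)/\eta}\,ds.$$

This is nonnegative, nonincreasing in $y$ and nondecreasing in $\eta$. It is at least $\delta$ for $y\le y_1$. Let $S_0=0<S_1<\cdots$ be the trial starts. Put $Z_n=F_{\eta_{S_n}}(\alpha_{S_n})$, with $Z_n=0$ if $S_n=\infty$. Since $\alpha_0\ge h$, we have $Z_0=0$.

Suppose that $S_n<\tau_{y_1}$, and write $y=\alpha_{S_n}$ and $\eta=\eta_{S_n}$. If $y\le y_2-C\eta$, uniform continuity of $p$ gives, uniformly in $y$ and $|s|\le C$,

$$F_\eta(y-\eta s)-F_\eta(y)=\eta\,e^{(U(y)-\bar U)/\eta}\big(g_{p(y)}(s)+o(1)\big).$$

By (8), (9) and the monotonicity of $F$, the conditional mean of $Z_{n+1}$ is at most $Z_n$ for small $\eta$.

If instead $y>y_2-C\eta$, the next trial can only start above $y_2-(C+D)\eta$. For small $\eta$ we then have

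$$Z_{n+1}\le(C+D)\,\eta\,e^{(C+D)\max|p|}\,e^{-\bar U/\eta}\le\delta e^{-w/\eta}.$$

In both cases, $Z_{n+1}-Z_n$ has conditional mean at most $\delta e^{-w/\eta_{S_n}}$. Stop at the first index $\nu$ with $S_\nu\ge\min\{\tau_{y_1},T\}$, so that $\nu\le T$. If $\tau_{y_1}\le T$, then $S_\nu=\tau_{y_1}$. Therefore

$$\delta\,P[\tau_{y_1}\le T]\le E Z_\nu\le\delta\sum_{t<T}e^{-w/\eta_t}.$$

Since $\tau_x\ge\tau_{y_1}$, the lemma follows. ∎

We next construct opponents who match this bound.

**Lemma 6.3** *Let $x>r_-$ and $w>W(x)$, and suppose that no riskless action has reward above $x$. There are $\eta^*,\rho\in(0,1)$ and a strategy with the following property. If $\eta\le\eta^*$ and all steps lie in $[(1-\rho)\eta,\eta]$, then from any state with aspiration in $[r_-,\bar\alpha]$, the expected time until $\tau_x$ is at most $e^{w/\eta}$. If no action is riskless and $x=r(a^*,b^*)$, the same holds for $\sigma_{a^*b^*}$.*

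**Proof.** *Step 1: a continuous rate above $\theta$.* Let $X^-$ agree with $X$ except that $X^-_{ab}(m(a))=-\infty$, and define $H^-$ from $X^-$ as before. Inequality (6) also holds for $H^-$. With $Q=\ln(2K)/(x-r_-)$, it gives $H^-(y,Q)\ge1/Q$ for $y\ge x$.

Extend $\theta$ by $0$ on $[h,\infty)$, so that $\theta\le Q$ on $[x,\infty)$. Let $\mathcal E$ consist of $h$ and the entries of $r$. For small $\delta>0$, take a continuous $\chi$ with values in $[0,1]$ that is $1$ within distance $\delta$ of $\mathcal E$ and $0$ at distance $2\delta$ or more. Put

$$p=\delta+\chi Q+(1-\chi)\theta\quad\text{on }[x,\infty),$$

and $p=p(x)$ to the left of $x$. Then $p$ is bounded and uniformly continuous, and $p\ge\delta$ on $[x,v+\delta]$.

Within distance $\delta$ of $\mathcal E$, we have $H^-(y,p(y))\ge1/Q$. On the compact part of $[x,\bar\alpha]$ at distance at least $\delta$ from $\mathcal E$, this function is continuous and positive. So for some $\mu>0$,

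$$H^-(y,p(y))\ge\mu\qquad(x\le y\le\bar\alpha). \tag{10}$$

For $y\le\bar\alpha$, define $U(y)=\max_{y\le y'\le\bar\alpha}\int_y^{y'}p\ge0$. On $[x,h-2\delta]$, the functions $p-\delta$ and $\theta$ differ only within $2\delta$ of the entries in $[x,h)$, where $\theta$ is bounded independently of $\delta$. On the rest of $[x-\delta,\bar\alpha]$, we have $p\le\delta$ except on a set of length $O(\delta)$, where $p\le Q+\delta$. Thus $U\le W(x)+O(\delta)$ on $[x-\delta,\bar\alpha]$. Fix $\delta$ so that $U\le w_1<w$ there.

*Step 2: the strategy.* When a trial starts at $y>x$, the opponents play a column attaining $H^-(y,p(y))$. In later rounds of the trial they know the action $a$. They maximize $r(a,\cdot)$ while the aspiration is at most $m(a)$. Once it exceeds $m(a)$, they minimize $r(a,\cdot)$, which ends the trial.

Maximizing rounds occur only if $m(a)>x$, in which case $a$ is not riskless. Each raises the aspiration by at least $(1-\rho)\eta\,(\max_br(a,b)-m(a))$. So every trial lasts $O(1/\eta)$ rounds.

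*Step 3: a potential.* Let $f(y)=\eta^{-1}\int_y^{\bar\alpha}e^{U(s)/\eta}ds$. Suppose that a trial leads from $y>x$ to $y'=y-\eta s$. The definition of $U$ gives $U(y_1)\ge U(y_2)+\int_{y_1}^{y_2}p$ whenever $y_1\le y_2\le\bar\alpha$. For either sign of $s$, this implies

$$f(y')-f(y)\ge e^{U(y)/\eta}\int_0^s\exp\Big(\int_0^\xi p(y-\eta\zeta)\,d\zeta\Big)d\xi. \tag{11}$$

We claim that the outer integral is at least $g_{p(y)}(X^-_{ab}(y))-o(1)$, uniformly as $\eta,\rho\to0$.

If $m(a)<y$, the trial has one or two rounds and $s=X^-_{ab}(y)+O(\eta+\rho)$. The claim follows from uniform continuity of $p$.

If $m(a)\ge y$, then $y\le y'\le m(a)+\eta D\le v+\delta$. The integral equals

$$-\int_0^{|s|}\exp\Big(-\int_0^\xi p(y+\eta\zeta)\,d\zeta\Big)d\xi.$$

Its integrand is at most $e^{-\delta\xi}$ for $\xi\le|s|$, and it is $e^{-p(y)\xi}+o(1)$ uniformly on bounded ranges of $\xi$. So the expression is at least $-1/p(y)-o(1)$, as claimed.

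By (10), (11) and $U\ge0$, each trial before $\tau_x$ raises $f$ by at least $\mu/2$ in conditional mean, once $\eta$ and $\rho$ are small. Starting above $x$, the aspiration stays above $x-\delta$ up to time $\tau_x$, so $0\le f\le(D/\eta)e^{w_1/\eta}$. Optional stopping bounds the expected number of trials by $2De^{w_1/\eta}/(\mu\eta)$. Allowing for a trial already in progress, the expected time is $O(\eta^{-2}e^{w_1/\eta})$. This is at most $e^{w/\eta}$ for small $\eta$.

For $\sigma_{a^*b^*}$, the opponents open with $b^*$ whenever a trial starts at an aspiration at most $x$. With probability $1/K$ the draw is $a^*$, and they are done. Otherwise they finish the trial as in Step 2, which is possible because no action is riskless, and continue. The expected number of attempts is at most $K$, so the expected time is again $O(\eta^{-2}e^{w_1/\eta})$. ∎

**Theorem 6.1** *Consider any finite game, with $\alpha_0\ge h$ and $x>r_-$. Fix $\gamma>0$, and let the constant step $\eta$ tend to $0$.*

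*(a) If $\gamma<W(x)$, then $P[\tau_x\le e^{\gamma/\eta}]\to0$, uniformly over all opponents.*

*(b) If $\gamma>W(x)$ and no riskless action has reward above $x$, then some strategy gives $P[\tau_x\le e^{\gamma/\eta}]\to1$.*

*(c) If some riskless action has reward above $x$, then $P[\tau_x<\infty]\to0$, uniformly over all opponents.*

*If no action is riskless and $x=r(a,b)$, then (a) and (b) also hold for $\sigma_{ab}$.*

**Proof.** For (a), apply Lemma 6.2 with $\gamma<w<W(x)$. For (b), apply Lemma 6.3 with $W(x)<w<\gamma$, and then Markov's inequality. The claim about $\sigma_{ab}$ follows in the same way, using $\sigma_{ab}\ge\tau_x$.

For (c), let the riskless reward be $x'>x$, and note that $x'\le v\le\alpha_0$. To reach $x$, at least $(x'-x)/(\eta D)-1$ trials must start at an aspiration at most $x'$ and then end. Each trial starting there draws the riskless action with probability $1/K$, and in that case it never ends. ∎

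For example, in the MASD let $1\le j\le M-1$. The time needed to make the agent contribute $j$ units forever, while everyone else defects, is $\exp((W(-cj)+o(1))/\eta)$. The exponent does not depend on $N$, on $k$, or on how many opponents take part.

### 6.4 Average Reward and Decreasing Steps

Over exponential horizons, the average reward that the agent can guarantee falls in discrete steps.

**Theorem 6.2** *Suppose that $\alpha_0\ge h$, that $v>r_-$, and that no action is riskless. Let $\gamma>W(v)$ differ from $W(x)$ for every entry $x>r_-$. Let $x_\gamma$ be the smallest entry $x>r_-$ with $W(x)<\gamma$. Then, with $T=\lceil e^{\gamma/\eta}\rceil$,*

$$\lim_{\eta\to0}\ \inf_{\text{opponents}}E\Big[\frac1T\sum_{t<T}r_t\Big]=x_\gamma .$$

In the MASD $W(v)=0$, so this covers all but finitely many $\gamma>0$.

**Proof.** By Lemma 6.3, the opponents can lock in the reward $x_\gamma$ in expected time $o(T)$. This gives the upper bound.

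For the lower bound, note that $x_\gamma\le v$, and let $x'$ be the next entry below $x_\gamma$. Then $P[\tau_{x'}\le T]\to0$ uniformly over opponents. This follows from Lemma 6.2 if $x'>r_-$, while $\tau_{r_-}=\infty$ always.

Fix $\epsilon>0$ and $t<T$, and take $\eta D\le\epsilon$. Suppose that $\tau_{x'}>t$ and $\alpha_t\le x_\gamma-2\epsilon$. Let $t-n$ be the first round of the unbroken run ending at $t$ in which the aspiration is at most $x_\gamma-\epsilon$. A trial starts at $t-n$, with $\alpha_{t-n}>x_\gamma-\epsilon-\eta D$. So $n\ge\epsilon/(\eta D)-1$ and $\alpha_t\le\alpha_{t-n}$.

During the run, a satisfying reward exceeds $x'$ and hence is at least $x_\gamma$. A satisfied round therefore raises the aspiration by at least $\eta\epsilon$, while any other round lowers it by at most $\eta D$. It follows that at least $n\epsilon/(\epsilon+D)$ trials end during the run. None of them uses a maximin action, since the aspiration is below $v$.

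For a given $n$, this has probability at most $(1-1/K)^{n\epsilon/(\epsilon+D)}$. The sum over $n\ge\epsilon/(\eta D)-1$ tends to $0$. Thus $E\alpha_t\ge x_\gamma-2\epsilon-o(1)$, uniformly in $t<T$ and in the opponents. Apply (2) and let $\epsilon\to0$. ∎

Protection for all time can be restored by letting the steps decrease slowly.

**Theorem 6.3** *Consider any finite game, with $\alpha_0\ge h$ and $x>r_-$. Let the steps $\eta_t$ be nonincreasing and tend to $0$.*

*(a) Suppose that $\sum_te^{-w/\eta_t}<\infty$ for some $0<w<W(x)$. For every $\epsilon>0$ and all large $t_0$, an agent using the steps $\eta_{t+t_0}$ has $P[\tau_x=\infty]\ge1-\epsilon$ against all opponents. If $t\eta_t\to\infty$, then $\liminf_T\frac1T\sum_{t<T}r_t\ge x$ on this event.*

*(b) Suppose that $\sum_te^{-w/\eta_t}=\infty$ for some $w>W(x)$, and that no riskless action has reward above $x$. Then some strategy makes $\tau_x$ finite almost surely. If no action is riskless and $x=r(a,b)$, the same holds for $\sigma_{ab}$.*

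*For the steps $\kappa/\ln(t+t_0)$, the series condition in (a) holds when $0<\kappa<W(x)$, and that in (b) holds when $\kappa>W(x)$.*

**Proof.** Part (a) follows from Lemma 6.2 with $T\to\infty$, together with (2).

For (b), choose $W(x)<w_1<w_2<w$, and take the strategy and the number $\rho$ that Lemma 6.3 gives for $w_1$. The strategy constructed there depends only on the agent's current state. Put $s_n=(1-\rho)^n$, and let $B_n$ be the finite block of rounds with $s_{n+1}<\eta_t\le s_n$.

If $|B_n|\le e^{w_2/s_n}$ for all large $n$, a tail of the series would be bounded by $\sum_ne^{-(w-w_2)/s_n}<\infty$. So infinitely many blocks are longer than this. For large $n$, Lemma 6.3 and Markov's inequality show that the agent survives such a block with probability at most $e^{-(w_2-w_1)/s_n}$, whatever happened before. This tends to $0$.

The last statement follows from $e^{-w/\eta_t}=(t+t_0)^{-w/\kappa}$. ∎

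In the MASD with $M\ge2$, take $x=-c$, so that the threshold is $\kappa=I_M$. Below it, for large $t_0$ and against any opponents, with probability at least $1-\epsilon$ the agent is never satisfied with being the only contributor. Above it, one opponent can almost surely make the agent the only contributor forever.

## 7. Discussion

The original guarantee against defectors is one case of a general fact. In any finite game, a satisficing agent that starts with a high aspiration protects every level below its pure maximin reward for exponentially many rounds, whatever the other agents do. Unless a riskless action intervenes, the protection eventually fails at each level above the smallest reward, and Equation (7) says when. In the social dilemma with $M\ge2$, the single constant $I_M$ determines the failure probability against defectors, the number of contributions needed for exploitation, and the critical rate at which the steps must decrease.

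Several questions remain open. In general games we have found the exponent of the exploitation time but not its prefactor. We have not determined the worst-case average reward for $\gamma\le W(v)$, or the behavior at the critical value $\kappa=W(x)$. Our attacking strategies use knowledge of the agent's rewards and parameters, and less informed opponents may need longer. Finally, our constant-step results leave the algorithm, and hence its self-play behavior, unchanged, but we have not analyzed self-play with decreasing steps.
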